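# Belief Propagation with Growing Symbol Size Comes Within Four Bits of the Finite-Length Limit of the BEC in Time $O(n^{1.19})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph codes labeled by general linear groups over GF(2), for finite-length transmission on the binary erasure channel (BEC). We let the symbol size grow along a binary tree, which gives a random (not explicit) binary rateless code. Belief propagation (BP) recovers $k$ information bits from any fixed set of $k+t$ coded bits with a failure probability within $\delta$ of that of the dense random linear code. Encoding is quasi-linear. Decoding takes $O((k\log(1/\delta))^{\omega/2})$ operations, where $\omega>2$ is any admissible exponent of matrix multiplication. For a fixed erasure probability, a fixed target error probability below $1/2$ and all large lengths $n$, we deduce that there are codes within four information bits of the best code of any kind that BP decodes in $O(n^{1.19})$ operations. We also show that, among cycle-free graphs, a bounded loss requires symbols of order $\sqrt{n\log n}$ bits, as used in our construction.

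## I. Introduction

Nonbinary low-density parity-check (LDPC) codes are attractive because larger symbols can improve iterative decoding at a given block length [1]. On the BEC, the messages of their BP decoder are affine subspaces. If the edge labels are uniform over a general linear group, only the dimensions of these subspaces need to be tracked [2].

Piemontese *et al.* observed that the thresholds of spatially-coupled ensembles approach the Shannon limit as the symbol size grows [3]. They left open both a proof of threshold saturation and a finite-length analysis. Saturation to the potential threshold was proved in [4] for ensembles that admit a potential function. Zhang *et al.* constructed this function for every symbol size from a duality rule for entropy [5], and general symmetric channels were treated in [6]. In these results the length tends to infinity while the symbol size stays fixed.

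The finite-length benchmark is much finer. Let $M^*$ be the largest size of any code of length $n$ with average error probability at most $P_e$ on the BEC with erasure probability $\epsilon$. By [7, Theorem 53], for fixed $\epsilon,P_e\in(0,1)$,

$$\log_2M^*=n(1-\epsilon)-\sqrt{n\epsilon(1-\epsilon)}\,Q^{-1}(P_e)+O(1),\tag{1}$$

where $Q$ is the Gaussian tail function. Call the number of received bits needed beyond the dimension $k$ the *overhead*. The second term of (1) calls for overhead $o(\sqrt k)$, and the third for overhead $O(1)$.

Reed–Solomon codes have no overhead, but their alphabet grows with the length. The table summarizes the binary case. Logarithmic factors are suppressed except in $O(1)$, and $\gamma>0$ is an arbitrary constant.

| Code and decoder | Overhead | Bit operations |
|---|---|---|
| Raptor codes [8] | $\gamma k$ | $k$ |
| Polar codes with large kernels [9] | $k^{1/2+\gamma}$ | $k$ |
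| LT codes [10] | $k^{1/2}$ | $k$ |
| Dense random codes, elimination | $O(1)$ | $k^{\omega}$ |
| Sparse random codes, Wiedemann's method [11], [12] | $O(1)$ | $k^2$ |
| Windowed codes [13], fast band elimination | $O(1)$, observed | $k^{(\omega+1)/2}$ |
| This paper | $O(1)$ | $k^{\omega/2}$ |

Inactivation decoding [14] also attains small overheads in practice, but carrying about $\sqrt k$ inactive unknowns through the graph costs about $k^{3/2}$ bit operations. We know of no earlier binary code with overhead $o(\sqrt k)$ and decoding exponent below $3/2$.

In this paper, we use the duality rule of [5] as a law of transport. If the sum of two subspaces is the whole space, the dimension of their intersection records every surplus or deficit of received bits exactly. A block of $M$ bits fluctuates by about $\sqrt M$, so a symbol of about that size can pass the fluctuation on without loss. We obtain three results.

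- We construct a random rateless code whose rank distribution is within $\delta$ of that of a dense random matrix, for every number of received bits. BP decodes it in $O((k\log(1/\delta))^{\omega/2})$ operations (Theorem 1).
- For fixed $\epsilon$, fixed $P_e<1/2$ and all large $n$, we obtain a linear code of dimension $\lfloor\log_2M^*\rfloor-3$ that BP decodes with failure probability at most $P_e$ in $O(n^{1.19})$ operations (Theorem 2).
- We bound the loss of the best cycle-free code from both sides in terms of its symbol size $m$. The loss is $o(\sqrt n)$ exactly when $m/\sqrt n\to\infty$. The smallest $m$ giving a bounded loss has order $\sqrt{n\log n}$ (Theorem 3).

Several ingredients are classical. Elimination along a hierarchy of square-root separators is nested dissection [15], [16], and hierarchically semiseparable solvers are similar [17]. The split of a transformed vector into information, frozen and undecided parts recalls polar codes [18]. Tree realizations and the cut-set argument are from [19]. Our contribution is a hierarchy that retains the rank distribution of a dense random code, together with the matching converse.

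Section II defines the ensemble and its decoder. Section III tracks the message dimensions. Section IV proves the three theorems, and Section V concludes the paper.

### A. Notations

We write $\mathbb F=\mathrm{GF}(2)$, and $\mathrm{GL}(r)$ for the invertible $r\times r$ matrices over $\mathbb F$. The nullity of a matrix is the dimension of its right kernel. Distances between distributions are in total variation.

An operation acts on bits or on array indices. We fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. One may take $\omega=2.372$ [20]. Reduced echelon forms have the same order of cost [21].

## II. Preliminaries

### A. Tree Ensembles Defined Over General Linear Groups

**Definition 1.** A *tree realization* consists of a tree of maximum degree three, a binary vector symbol on each edge, and a linear constraint at each vertex. The coded bits are attached to distinct leaves and take part in the constraints there. The realized code consists of the bit assignments that extend to a configuration satisfying all constraints. The *symbol size* is the largest length of an edge symbol.

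Fix $k\ge1$ and $0<\delta\le1/2$, and put

$$\Lambda=\lceil\log_2(8/\delta)\rceil,\qquad \Lambda_j=\Lambda+2j,\qquad \kappa_j=k2^{-j}.$$

Let $D$ be the largest $j\ge1$ with $\kappa_j\ge16\Lambda_j$, and let $D=0$ if there is none. Define

$$b_0=0,\qquad b_j=\big\lceil3\sqrt{\kappa_j\Lambda_j}\,\big\rceil\quad(1\le j\le D),\qquad a_j=2b_{j+1}-b_j\quad(0\le j<D).$$

Take the complete binary tree of depth $D$, and denote the children of $v$ by $v0$ and $v1$. Give the root the weight $k$, and split each weight $n_v$ between the children as $\lfloor n_v/2\rfloor+\lceil n_v/2\rceil$. Then $|n_v-\kappa_j|<1$ at depth $j$.

We have $a_j\ge0$, since $2b_{j+1}\ge3\sqrt{2\kappa_j\Lambda_j}\ge b_j$. If $D\ge1$, then $b_D\le3\kappa_D/4+1\le n_v$ at every leaf, because $\kappa_D\ge96$. All lengths below are therefore nonnegative.

**Definition 2.** In the ensemble $\mathrm{Tree}(k,\delta)$, each node $v$ at depth $j$ has a symbol $s_v\in\mathbb F^{2b_j}$, which is empty at the root.

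1. An internal node holds information bits $u_v\in\mathbb F^{a_j}$ and a uniform label $W_v\in\mathrm{GL}(4b_{j+1})$. It sets
$$(s_{v0},s_{v1})=W_v(s_v,u_v,0),\tag{2}$$
where the zero block has length $a_j$.
2. A leaf holds information bits $u_v\in\mathbb F^{n_v-b_D}$ and forms $z_v=(s_v,u_v)\in\mathbb F^{n_v+b_D}$.
3. Each coded bit chooses a leaf $v$ with probability $n_v/k$ and a uniform vector $g\in\mathbb F^{n_v+b_D}$. Its value is $g^{\mathsf T}z_v$.

All choices are independent and known to the decoder.

By induction from the leaves, the subtree of a node $v$ at depth $j$ holds $n_v-b_j$ information bits. The whole tree thus holds exactly $k$. The coded bits are generated independently with the same distribution, so all fixed sets of $N$ coded bits are statistically equivalent. For $D=0$, the ensemble is the dense random linear code.

Any finite set of coded bits has a tree realization. The constraint at an internal node is that (2) holds for some $u_v$. At each leaf, a binary tree of equality constraints copies $z_v$ to the coded bits that use it.

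### B. Messages in BP Decoding

The message from $v$ to its parent is the affine subspace of those $s_v$ for which some information bits in the subtree reproduce all received bits below $v$. It is stored as a system of at most $2b_j$ equations.

To compute it, $v$ forms a linear system in $(u_v,s_v)$. A leaf uses its received bits, and an internal node substitutes (2) into the messages of its children. The system is brought to reduced echelon form with the columns of $u_v$ first.

If one of these columns has no pivot, the decoder declares failure. Otherwise the first rows express $u_v$ as an affine function of $s_v$, and the remaining nonzero rows form the message. Once the root is reached, a downward pass evaluates these functions and (2).

**Lemma 1.** *BP fails if and only if the received bits do not determine the information word. Moreover, every member of $\mathrm{Tree}(k,\delta)$ has the following properties.*

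1. *The symbol size is $O(\sqrt{k\Lambda})$.*
2. *Encoding takes $O(k\log k\log(k/\delta))$ operations, plus $O(\log(k/\delta))$ per coded bit.*
3. *BP on at most $k+\Lambda$ received bits takes $O((k\Lambda)^{\omega/2})$ operations.*

*Proof.* If BP does not fail, every value in the downward pass is forced. If it fails at $v$, the homogeneous system there has a solution with $s_v=0$ and $u_v\ne0$. This solution extends to the subtree by the definition of the messages. Setting all other information bits to zero gives a nonzero word on which all received bits vanish.

The maximality of $D$ gives $\kappa_D<32\Lambda_{D+1}$. Hence the largest length $\ell$ of a vector $z_v$ is both $O(\Lambda_D)$ and $O(\sqrt{\kappa_D\Lambda_D})$. Claim 1 follows because $\kappa_j\Lambda_j\le k\Lambda$ for all $j$.

Evaluating (2) at all nodes takes

$$O\Big(\sum_{j\le D}2^jb_j^2\Big)=O\Big(k\sum_{1\le j\le D}\Lambda_j\Big)$$

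operations, and each coded bit takes $O(\ell)$. This proves Claim 2.

An internal node at depth $j$ performs a bounded number of products and eliminations of order $O(b_{j+1})$. Since $\omega>2$, the total cost of the internal nodes is at most a constant times

$$\sum_{j\ge1}2^j(\kappa_j\Lambda_j)^{\omega/2}\le(k\Lambda)^{\omega/2}\sum_{j\ge1}2^{-j(\omega/2-1)}(1+j)^{\omega/2}=O\big((k\Lambda)^{\omega/2}\big).\tag{3}$$

A leaf with $N_v$ received bits processes them $\ell$ at a time, at cost $O((N_v+\ell)\ell^{\omega-1})$. For $D\ge1$, these costs sum to $O(2^Db_D^\omega)$, which is covered by (3). For $D=0$, we have $k=O(\Lambda)$, and the cost is $O(\Lambda k^{\omega-1})=O((k\Lambda)^{\omega/2})$. Distributing the received bits to the leaves and running the downward pass cost no more than this. ∎

## III. Duality Rule and Conservation of Dimension

### A. Subspaces in General Position

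The duality rule of [5] is the average, over random subspaces $X$ and $Y$, of the identity

$$\dim(X\cap Y)+\dim(X+Y)=\dim X+\dim Y.\tag{4}$$

We use it where one term on the left is almost deterministic.

**Lemma 2.** *Let $Y\subseteq\mathbb F^r$ be a fixed subspace, and let $X$ be a uniform subspace of a given dimension. Put $e=\dim X+\dim Y-r$. Then*

$$\Pr\{X\cap Y\ne0\}\le2^{e},\qquad\Pr\{X+Y\ne\mathbb F^r\}\le2^{-e}.$$

*Proof.* A nonzero vector lies in $X$ with probability $(2^{\dim X}-1)/(2^r-1)\le2^{\dim X-r}$. A union bound over $Y$ gives the first inequality. Applying it to $X^\perp$ and $Y^\perp$ gives the second. ∎

### B. Dimensions of the Messages

In this subsection, $D\ge1$ and $N=k+t$ bits are received, with $|t|\le\Lambda$. Let $N_v$ count the received bits whose leaf lies in the subtree of $v$. For $v$ at depth $j\ge1$, put

$$d_v=b_j+n_v-N_v.$$

Let $Z_v$ be the space of assignments of $s_v$ and of the information bits in the subtree for which these $N_v$ bits vanish. Let $S_v$ be the projection of $Z_v$ onto $s_v$. The BP message of $v$ is a translate of $S_v$.

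**Definition 3.** The node $v$ is *balanced* if $\Lambda_j\le d_v\le2b_j-\Lambda_j$. It is *regular* if the projection $Z_v\to S_v$ is injective and $\dim S_v=d_v$.

**Remark 1.** The space $Z_v$ is defined by $N_v$ equations in $n_v+b_j$ unknowns. Regularity therefore says that no received bit below $v$ is redundant, and that all remaining uncertainty below $v$ is visible in $s_v$.

**Lemma 3.** *A node at depth $j\ge1$ is balanced with probability at least $1-2\cdot2^{-\Lambda_j}$.*

*Proof.* The variable $N_v$ is binomial with mean $\mu=n_v+tn_v/k$. Thus $|\mu-n_v|\le\Lambda$ and $\mu\le1.1\kappa_j$. Put $x=2\sqrt{\kappa_j\Lambda_j}$, so that $x\le\kappa_j/2$. Bernstein's inequality gives

$$\Pr\{|N_v-\mu|\ge x\}\le2\exp\Big(-\frac{x^2}{2(\mu+x/3)}\Big)\le2e^{-\Lambda_j}.$$

Outside this event, $|N_v-n_v|\le x+\Lambda\le b_j-\Lambda_j$, because $\Lambda_j\le\frac14\sqrt{\kappa_j\Lambda_j}$. ∎

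**Lemma 4.** *With probability at least $1-4\cdot2^{-\Lambda}$, every node other than the root is regular.*

*Proof.* Condition on the leaves chosen by the received bits, and suppose that all nodes other than the root are balanced. The vectors $g$ and the labels remain independent and uniform.

At a leaf, the equations form a uniform $N_v\times(n_v+b_D)$ matrix. By Proposition 1 in Appendix A, its rows are dependent with probability at most $2^{-d_v}$. The $n_v-b_D$ columns belonging to $u_v$ are dependent with probability at most $2^{d_v-2b_D}$. If neither event occurs, the leaf is regular.

Now let $v$ be an internal node at depth $j\ge1$. Condition also on all choices strictly below $v$, and suppose that both children are regular. Put $r=4b_{j+1}=2b_j+2a_j$, and consider the following subspaces of $\mathbb F^r$:

$$X=W_v^{-1}(S_{v0}\oplus S_{v1}),\qquad Y=\{(s,u,0)\},\qquad Y'=\{(0,u,0)\}.$$

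The subspace $X$ is uniform. The dimensions are

$$\dim X=d_{v0}+d_{v1}=a_j+d_v,\qquad\dim Y=r-a_j,\qquad\dim Y'=a_j.$$

Since the children are regular, each element of $X\cap Y$ extends uniquely to an element of $Z_v$. Under this identification, the kernel of $Z_v\to S_v$ is $X\cap Y'$. Lemma 2 gives

$$\Pr\{X\cap Y'\ne0\}\le2^{d_v-2b_j},\qquad\Pr\{X+Y\ne\mathbb F^r\}\le2^{-d_v}.$$

If neither event occurs, (4) yields $\dim(X\cap Y)=d_v$, and $v$ is regular.

In both cases, balance bounds the exceptional probability by $2\cdot2^{-\Lambda_j}$. Together with Lemma 3, a union bound gives the total

$$\sum_{j=1}^D2^j\cdot4\cdot2^{-\Lambda-2j}\le4\cdot2^{-\Lambda}.\qquad∎$$

## IV. Finite-Length Performance and Its Converse

### A. The Rateless Ensemble

A uniform $(k+t)\times k$ matrix with $t\ge0$ has a nonzero kernel with probability

$$\pi_{k,t}=1-\prod_{i=t+1}^{k+t}(1-2^{-i})\le2^{-t}.$$

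**Theorem 1.** *Let $k\ge1$ and $0<\delta\le1/2$. For every fixed set of $N$ coded bits of $\mathrm{Tree}(k,\delta)$, the rank distribution of the corresponding $N\times k$ generator matrix is within $\delta$ of that of a uniform $N\times k$ matrix.*

*If $N=k+t$ with $t\ge0$, then BP applied to the first $k+\min\{t,\Lambda\}$ of these bits takes $O((k\log(1/\delta))^{\omega/2})$ operations. Its failure probability over the ensemble is within $\delta$ of $\pi_{k,t}$.*

*Proof.* The first statement is trivial for $D=0$. Let $D\ge1$, and suppose first that $t=N-k$ satisfies $|t|\le\Lambda$.

Condition on everything except the label $W$ of the root, and assume that both children of the root are regular. The direct sum $S$ of their message spaces has dimension $2b_1+k-N=a_0-t$ in $\mathbb F^{2a_0}$. By regularity, the kernel of the generator matrix is isomorphic to the kernel of

$$\mathbb F^{a_0}\to\mathbb F^{2a_0}/S,\qquad u\mapsto W(u,0)+S.\tag{5}$$

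The map $u\mapsto W(u,0)$ is a uniform injection. By Proposition 1, it is within $2^{-a_0}$ of a uniform linear map. Hence (5) is within $2^{-a_0}$ of a uniform $(a_0+t)\times a_0$ matrix.

We have $\min\{a_0,k\}\ge24\Lambda$. By Proposition 1 again, the nullity distribution of this matrix is within $2^{-23\Lambda}$ of that of a uniform $(k+t)\times k$ matrix. Adding the bound of Lemma 4, the total distance is at most $5\cdot2^{-\Lambda}$.

At $t=\pm\Lambda$, a uniform matrix has full rank with probability at least $1-2^{-\Lambda}$. Our matrix therefore has full rank with probability at least $1-6\cdot2^{-\Lambda}$. Adding rows preserves full column rank, and deleting rows preserves full row rank. For $|t|>\Lambda$, the two rank distributions are thus within $6\cdot2^{-\Lambda}\le\delta$.

The second statement follows from Lemma 1. When $t>\Lambda$, both the failure probability and $\pi_{k,t}$ lie in $[0,\delta]$. ∎

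**Remark 2.** The eliminations depend only on the erasure pattern. Once they are stored, each node applies a bounded number of matrices to the received values. This takes $O(k\log(2k)\log(k/\delta))$ additions in total, which is the relevant cost when the coded bits are replaced by long packets.

### B. Block Codes on the BEC

From now on, $\epsilon\in(0,1)$ and $P_e\in(0,1/2)$ are fixed, and $k^*=\lfloor\log_2M^*\rfloor$. The number $N$ of unerased bits is binomial with parameters $n$ and $1-\epsilon$. The positive constants $c$ and $C$ depend only on $\epsilon$ and $P_e$, and may change from line to line.

**Theorem 2.** *For all sufficiently large $n$, there is a binary linear code of length $n$ and dimension*

$$k=k^*-3>\log_2M^*-4$$

*whose BP failure probability is at most $P_e$. It has a tree realization of symbol size $O(\sqrt{n\log n})$. Encoding takes $O(n\log^2n)$ operations, and decoding takes $O((n\log n)^{\omega/2})$, which is $O(n^{1.19})$ for $\omega=2.372$.*

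*Proof.* By (1), $k^*=n(1-\epsilon)+O(\sqrt n)$. Hence $p=\Pr\{N=k^*\}$ has order $n^{-1/2}$, every atom of $N$ is at most $Cp$, and $\Pr\{N=k^*+z\}/p\to1$ for each fixed integer $z$. Let $Z$ be an integrable integer variable with a fixed distribution, independent of $N$. Dominated convergence gives

$$\Pr\{N<k^*+Z\}=\Pr\{N<k^*\}+p\,(\mathbb EZ+o(1)).\tag{6}$$

We first apply the standard converse of [7]. Given the erasure pattern, there are at most $2^N$ channel outputs, so a code with $M^*$ words is decoded correctly with probability at most $2^N/M^*$. Let $G\ge0$ be an integer variable with $\Pr\{G\ge i\}=2^{-i}$, so that $\mathbb EG=1$. Then

$$P_e\ge\mathbb E\,(1-2^{N-k^*})_+=\Pr\{N<k^*-G\}=\Pr\{N<k^*\}-p\,(1+o(1)).\tag{7}$$

Next, let $T\ge0$ be an integer variable with $\Pr\{T>t\}=1-\prod_{i>t}(1-2^{-i})$. This probability is at least $\pi_{k,t}$ and at most $2^{-t}$. At $t=0$ it is below $0.72$, so $\mathbb ET<1.72$.

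Take the first $n$ coded bits of $\mathrm{Tree}(k,\delta)$. By Theorem 1, the failure probability averaged over the ensemble is at most

$$\Phi(k)+\delta,\qquad\text{where }\Phi(k)=\Pr\{N<k+T\}.\tag{8}$$

Equations (6) and (7) give

$$\Phi(k^*-3)\le P_e-(0.28-o(1))\,p.\tag{9}$$

With $k=k^*-3$ and $\delta=1/n=o(p)$, the average is at most $P_e$. Some member of the ensemble is at least this good. Its encoder is injective, since otherwise decoding would always fail. Lemma 1 gives the symbol size and the costs. ∎

### C. The Symbol Size Needed on Cycle-Free Graphs

Let $k_m$ be the largest dimension of a length-$n$ code that has a tree realization of symbol size at most $m$ and whose codeword is left undetermined with probability at most $P_e$. Its *loss* is $\Delta_m=k^*-k_m$.

**Lemma 5.** *Consider a tree realization of symbol size $m$ for a code of length $n\ge6$ and dimension $k$.*

1. *Suppose that deleting $J-1$ edges splits the coordinates into $A_1,\dots,A_J$. If $K_i$ is the dimension of the subcode supported on $A_i$, then $\sum_iK_i\ge k-(J-1)m$.*
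2. *One edge can be chosen so that both parts have at least $n/3$ coordinates. For each integer $M\in[2,n]$, edges can be chosen so that $M\le|A_i|\le3M$ for all $i$.*

*Proof.* The valid configurations that vanish on the deleted edges have codimension at most $(J-1)m$. Their codewords therefore form a space of dimension at least $k-(J-1)m$. Each such configuration remains valid when it is set to zero outside one component. This proves Claim 1.

For Claim 2, root the tree at a leaf, so that every vertex has at most two children. For $x>1$, a minimal proper rooted subtree with at least $x$ coordinates has fewer than $2x$. Taking $x=n/3$ gives the single edge. For the partition, repeatedly cut off such a subtree with $x=M$ while more than $3M$ coordinates remain. ∎

**Theorem 3.** *There are $c,C>0$ such that the following hold for all large $n$.*

1. *For every $m$, we have $\Delta_m\ge c\sqrt n\,e^{-Cm^2/n}-C$.*
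2. *For $m\ge C\sqrt n$, we have $\Delta_m\le C\sqrt n\,e^{-cm^2/n}+4$.*
3. *For $C\ln n\le m\le c\sqrt n$, we have*
$$c\,\frac nm\ln\frac n{m^2}\le\Delta_m\le C\,\frac nm\ln\frac n{m^2}.$$

*Proof.* For a partition as in Lemma 5, let $N_i$ count the unerased bits in $A_i$, and put $\mu_i=(1-\epsilon)|A_i|$. The $N_i$ are independent. The codeword is undetermined whenever $N<k$ or some $N_i<K_i$.

*Claim 1.* Let $\bar k$ be the largest integer with $\Pr\{N<\bar k\}\le P_e$, and put $k=k_m\le\bar k$. The Berry–Esseen theorem and (1) give $\bar k=k^*+O(1)$. We may assume that $m\le n^{2/3}$ and $k\ge\bar k-\sqrt n$, since the claim is otherwise immediate.

Choose a constant $C_1\ge1$ with $|k-n(1-\epsilon)|\le C_1\sqrt n$, and put $x=m+C_1\sqrt n$. Split the coordinates into two parts of size at least $n/3$. Then $K_1+K_2\ge\mu_1+\mu_2-x$, so we may assume $K_1>\mu_1-x$. Consider the event

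$$\mu_1-2x\le N_1\le\mu_1-x,\qquad\mu_2+3x\le N_2\le\mu_2+6x.$$

On this event, $N\ge k$ but $N_1<K_1$. By Proposition 2 in Appendix B, its probability is at least $q=ce^{-Cm^2/n}$. Hence $\Pr\{N<k\}\le P_e-q$, whereas $\Pr\{N\le\bar k\}>P_e$. Each atom of $N$ is at most $C/\sqrt n$, so $\bar k+1-k\ge q\sqrt n/C$.

*Claim 2.* Take $\delta=e^{-cm^2/n}$, with $c$ small enough that Lemma 1 gives symbol size at most $m$. If $m/\sqrt n$ is large enough, then $\delta\le P_e/2$.

Whenever $j\le k^*$ and $\Phi(j)\ge P_e/2$, we have $j=n(1-\epsilon)+O(\sqrt n)$. For such $j$,

$$\Phi(j)-\Phi(j-1)\ge\Pr\{T=0\}\Pr\{N=j-1\}\ge c/\sqrt n.$$

By (9), the choice $k=k^*-3-\lceil C\sqrt n\,\delta\rceil$ thus gives $\Phi(k)\le P_e-\delta$. The claim follows from (8).

*Claim 3.* Put $y=n/m^2$. We first choose a large constant $A$. We then choose the constants in the range of $m$ so that $y$ and $m/\ln n$ are large in terms of $A$.

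For the lower bound, apply Lemma 5 with $M=\lceil Am^2/\ln y\rceil$. The number $J$ of parts has order $y\ln y/A$, and $J\ge y$. Put $p_i=\Pr\{N_i<K_i\}$. Independence gives $\prod_i(1-p_i)\ge1/2$, so $\sum_ip_i<1$.

If $K_i>\mu_i-6m$, Proposition 2 gives

$$p_i\ge c\,y^{-36C/A}>2/J.$$

Fewer than $J/2$ parts can have this property. Every part satisfies $K_i\le\mu_i+1$, because $p_i<1/2$ and $N_i$ has a median at most $\lceil\mu_i\rceil$. Therefore

$$k_m\le\sum_iK_i+Jm\le n(1-\epsilon)+\frac J2-3Jm+Jm\le n(1-\epsilon)-Jm.$$

The quantity $Jm$ has order $(n/m)\ln y$ and dominates the $O(\sqrt n)$ term in (1).

For the upper bound, take $J=\lceil Ay\ln y\rceil$ blocks of length $M=\lfloor n/J\rfloor$, and set the remaining coordinates to zero. In each block use $\mathrm{Tree}(k',J^{-2})$, where

$$k'=\big\lfloor M(1-\epsilon)-6\sqrt{M\ln J}\big\rfloor.$$

Here $M/\ln J$ is large, so $k'\ge1$. Since $M\ln J\le2m^2/A$, the symbol size is at most $m$.

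By Hoeffding's inequality, a block receives at least $k'+3\ln J$ bits except with probability at most $J^{-2}$. By Theorem 1, it fails with probability at most $3J^{-2}$. Some direct sum of $J$ such codes therefore fails with probability at most $3/J\le P_e$. Joining their trees through empty symbols gives a tree realization. Its dimension is $Jk'=n(1-\epsilon)-O(Jm)$, and (1) completes the proof. ∎

**Remark 3.** Claims 1 and 2 show that $\Delta_m=o(\sqrt n)$ if and only if $m/\sqrt n\to\infty$. They also show that the smallest symbol size with bounded loss has order $\sqrt{n\log n}$.

## V. Conclusion

We showed that subspace BP on a tree with growing symbols reproduces the erasure performance of dense random linear codes. At large lengths it comes within four bits of the best code on the BEC, and its symbol size is of optimal order among cycle-free realizations.

The codes are obtained by random choice. The exponent $1.19$ relies on fast matrix multiplication, while ordinary elimination gives $O((n\log n)^{3/2})$. Theorem 3 does not cover graphs with cycles and is not a lower bound on running time. Our decoder runs in time $n^{1+o(1)}$ if the exponent of matrix multiplication equals two. We do not know whether that running time can be reached unconditionally.

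## Appendix A: Uniform Binary Matrices

**Proposition 1.** *A set of $i$ independent uniform vectors in $\mathbb F^r$ is linearly dependent with probability at most $2^{i-r}$. If $j\le j'$ and $j+t\ge0$, the nullity distributions of uniform $(j+t)\times j$ and $(j'+t)\times j'$ matrices are within $2^{-(j+t)}$.*

*Proof.* Each nontrivial linear combination vanishes with probability $2^{-r}$, which gives the first claim.

In a uniform $(i+t)\times i$ matrix, the first column is zero with probability $2^{-(i+t)}$. Otherwise, eliminating this column and a pivot row preserves the nullity and leaves a uniform $(i-1+t)\times(i-1)$ matrix. Summing over $j<i\le j'$ gives the second claim. ∎

## Appendix B: Binomial Estimates

**Proposition 2.** *Let $B$ be binomial with parameters $M\ge1$ and $1-\epsilon$, and let $\mu=\mathbb EB$. For every integer $j\in[0,M]$,*

$$\frac c{\sqrt M}\,e^{-C(j-\mu)^2/M}\le\Pr\{B=j\}\le\frac C{\sqrt M}.$$

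*For $\sqrt M\le x\le cM$, each of the events $x\le B-\mu\le2x$ and $x\le\mu-B\le2x$ has probability at least $ce^{-Cx^2/M}$.*

*Proof.* The upper bound is Stirling's formula at the mode. Stirling's formula also gives

$$\Pr\{B=j\}\ge cM^{-1/2}e^{-M\,\mathrm{KL}(j/M\,\|\,1-\epsilon)}.$$

The divergence is at most $(j/M-1+\epsilon)^2/(\epsilon(1-\epsilon))$, which proves the lower bound. Each of the two intervals lies in $[0,M]$ and contains at least $\sqrt M/2$ integers. Summing the lower bound over them gives the last claim. ∎
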